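\documentclass[12pt]{scrartcl}
\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\FF}{\mathfrak F}
\newcommand{\St}{\mathcal S}
\DeclareMathOperator*{\esssup}{esssup}

\begin{document}

\title{A reduction principle for multiple stopping with arbitrary random waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Christensen, Irle and J\"urgens reduced multiple stopping with random waiting times to the ordinary stopping of a new reward process. Their theorem gives the full value if the waiting times are stopping times, and otherwise a value restricted to first exercise times with countable range. We remove this restriction and prove the reduction in a much larger model. The waiting times may be unadapted and may depend on all earlier exercise times, the reward is any non-negative jointly measurable function, and there may be infinitely many rights. The new rewards are upper semianalytic functions of the exercise times and a prediction process. They are optional if the waiting times are right-continuous and the reward is lower semicontinuous from the right, but not in general. We also show that optimal strategies exist for upper semicontinuous rewards with an integrable bound, for a class of waiting times that includes all those not depending on the exercise times.
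\end{abstract}

\section{Introduction}

This paper is concerned with the reduction of multiple stopping problems to ordinary ones when the pause after each exercise is random. The holder of a swing option, for instance, owns $n$ rights and is blocked for a time $\delta_j$ after using the $j$-th. She faces the problem
\[
\text{maximize }\ \E\big(Y(\tau_1)+\dots+Y(\tau_n)\big)\quad\text{subject to }\ \tau_j+\delta_j\le\tau_{j+1}.
\]
She observes a given filtration $\FF$, and she also notices when a waiting period ends. Her information therefore depends on her own strategy. If the length of a pause depends on the date at which it begins, as a repair time may, then her exercise dates determine what she learns as well as when she learns it.

For constant waiting times the reduction to $n$ ordinary problems is classical, see \cite{CT} and \cite{CD}. The theory for random $\delta_j$ was set up by Christensen, Irle and J\"urgens \cite{CIJ}. For right-continuous $Y\ge0$ with integrable supremum they construct a right-continuous process $Y_n$. Their main result \cite[Theorem 3.5]{CIJ} identifies its Snell envelope with the value of the multiple problem, provided that the $\delta_j$ are $\FF$-stopping times. This excludes every non-constant waiting time that is independent of $\FF$. For general $\delta_j$ their theorem gives the supremum over strategies whose first exercise time has countable range.

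Later work treats more specific structures. Random refraction times are studied for Markov processes with exponential waiting times in \cite{CL} and for L\'evy processes in \cite{LYZ}. In \cite{BSZ} time is discrete and the refraction periods end at stopping times. The recent papers \cite{Ano} and \cite{RVB} consider Markovian models with constant and with volume-dependent deterministic waiting times, respectively. On the abstract side, Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} allow general rewards in one fixed filtration. Their new reward is a family of random variables indexed by stopping times, which they show to come from a process under strong regularity assumptions. Bellman's principle for control-dependent filtrations is formulated in \cite{JV}, also for systems of random variables, while \cite{ET} obtains measurable value functions on a canonical path space. The difficulty in our setting is to find one process that gives the continuation value at all stopping times simultaneously, although each of them leads to a different filtration. We know of no earlier result that does this.

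In Section \ref{model} we introduce the general model. The waiting times and the non-negative reward are jointly measurable functions of $\omega$ and the exercise times, $n=\infty$ is allowed, and the filtered space is only assumed to satisfy the usual conditions. The main result, Theorem \ref{main} in Section \ref{reduction}, gives the reduction with no further hypothesis. It represents the $i$-th new reward as a deterministic function, the same for all strategies, of the exercise times and of the conditional law of one fixed random variable. If the waiting times are right-continuous in the exercise times and the reward is lower semicontinuous from the right, this process is optional and the restriction to countable range costs nothing. In particular, \cite[Theorem 3.5 and Corollary 3.6]{CIJ} hold in full without the stopping time assumption, see Corollary \ref{basic}.

The supermartingale regularization used in \cite{CD} and \cite{CIJ} is not available in the general model. Instead we show that every strategy is, in law, a mixture of strategies taken from one Polish family, and then apply measurable selection. Several of the tools are borrowed. These are the prediction process \cite{Kn,Yor}, subfiltrations that preserve conditional expectations \cite{Ho}, the passage from behaviour strategies to mixed strategies due to Kuhn and Aumann \cite{Au}, and the fact that an exchange of messages preserves conditional independence, familiar from information theory \cite{Ma}. The use of conditional laws as states and of semianalytic value functions follows discrete time control \cite{BS}.

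In Section \ref{existence} we prove that optimal strategies exist for upper semicontinuous rewards with an integrable bound, when the waiting times are passage times of continuous adapted processes over arbitrary random levels. This covers all waiting times $\delta_j$ as above. Section \ref{examples} contains four examples which show that the additional hypotheses cannot simply be omitted.

\section{The model and some preliminaries}\label{model}

Let $(\Omega,\F,\PP)$ be a complete probability space with a filtration $\FF=(\F_t)_{t\ge0}$ satisfying the usual conditions. Stopping times take values in the compact space $\T=[0,\infty]$. The $\sigma$-field of a filtration at time $\infty$ is the one generated by the earlier ones, and $\inf\emptyset=\infty$. Relations between random variables are meant almost surely. We write $Q$ for the set of strictly positive rationals. For a vector $t$ we put $t_{\le j}=(t_1,\dots,t_j)$ and $t_{<j}=t_{\le j-1}$, and $t\wedge q$ is taken componentwise.

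The number of rights is $n\in\N\cup\{\infty\}$; the indices $i,j$ are always finite. The data are jointly measurable maps
\[
\Psi:\Omega\times\T^n\to[0,\infty],\qquad R_j:\Omega\times\T^j\to\T\quad\text{with}\quad R_j(t_{\le j})\ge t_j,\quad 1\le j<n.
\]
Here $\Psi(t)$ is the total reward for exercising at $t_1,t_2,\dots$, and $R_j(t_{\le j})$ is the \emph{release time} at which the $j$-th waiting period ends. Neither has to be adapted. Three technical proofs are postponed to the appendix.

\subsection{Strategies and their filtrations}

Given random times $\tau_1,\tau_2,\dots$, we put $\rho_0=0$, $\rho_j=R_j(\tau_{\le j})$ and
\[
\G^j_u=\F_u\vee\sigma(\rho_1\wedge u,\dots,\rho_j\wedge u),\qquad \F^j_t=\bigcap_{u>t}\G^j_u .
\]
Thus $\FF^j=(\F^j_t)_{t\ge0}$ is the smallest right-continuous filtration that contains $\FF$ and makes $\rho_1,\dots,\rho_j$ stopping times. This is the enlargement used in \cite{CIJ}. It depends on $\tau_{\le j}$.

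\begin{definition}
A sequence $\tau_1,\tau_2,\dots$ of length at most $n$ is \emph{admissible} if each $\tau_{j+1}$ is an $\FF^j$-stopping time with $\tau_{j+1}\ge\rho_j$. A \emph{strategy} is an admissible sequence of length $n$. For admissible $\tau_{\le i}$, let $\St(\tau_{\le i})$ be the set of strategies that begin with $\tau_{\le i}$.
\end{definition}

A random time $\sigma$ is an $\FF^j$-stopping time if and only if $\{\sigma<q\}\in\G^j_q$ for all $q\in Q$. In that case
\begin{equation}\label{strict}
\sigma\wedge q\ \text{ is $\G^j_q$-measurable,}\qquad A\cap\{\sigma<q\}\in\G^j_q\ \text{ for all }A\in\F^j_\sigma .
\end{equation}
The history $H_j=(\tau_1,\rho_1,\dots,\tau_j,\rho_j)$ of an admissible sequence has non-decreasing entries. Hence $H_j\wedge q$ equals $H_j$ on $\{\rho_j<q\}$, and it is $\G^j_q$-measurable by \eqref{strict}.

The next lemma is the pasting argument behind \cite[Lemma 3.1]{CIJ}.

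\begin{lemma}\label{paste}
Let $0\le i<n$ and $\theta,\theta'\in\St(\tau_{\le i})$. Let $\sigma\le\theta_{i+1}\wedge\theta'_{i+1}$ be an $\FF^i$-stopping time and $A\in\F^i_\sigma$. Then $\theta1_A+\theta'1_{A^c}\in\St(\tau_{\le i})$.
\end{lemma}
\begin{proof}
See \ref{proof paste}.
\end{proof}

\subsection{The optimization problem}

We want to maximize $\E\Psi(\tau)$ over all strategies $\tau$. The conditional values are defined as follows.

\begin{definition}
Let $\tau_{\le i}$ be admissible, $0\le i<n$, and let $\sigma\ge\rho_i$ be an $\FF^i$-stopping time. Put
\begin{equation}\label{value}
Z(\tau_{\le i};\sigma)=\esssup\big\{\E(\Psi(\theta)\mid\F^i_\sigma):\ \theta\in\St(\tau_{\le i}),\ \theta_{i+1}\ge\sigma\big\}.
\end{equation}
If $\theta_{i+1}$ is also required to have countable range, we write $Z(\tau_{\le i};\sigma)_{\rm disc}$. For $i=0$ we write $Z(\sigma)$ and $Z(\sigma)_{\rm disc}$. For finite $n$, the symbol $Z(\tau_{\le n};\rho_n)$ stands for $\Psi(\tau_{\le n})$.
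\end{definition}

By Lemma \ref{paste} the family in \eqref{value} is directed upwards. Its essential supremum is therefore the limit of an increasing sequence of its members.

We say that $t^k\to t$ \emph{from the right} if, for each $j$, we have $t^k_j\to t_j$ and $t^k_j\ge t_j$ for all large $k$. Some statements will use the following condition.
\begin{itemize}
\item[(R)] For every $\omega$, whenever $t^k\to t$ from the right, $R_j(t^k_{\le j})\to R_j(t_{\le j})$ for all $j$ and $\liminf_k\Psi(t^k)\ge\Psi(t)$.
\end{itemize}

By the \emph{basic model} we mean the case
\[
n<\infty,\qquad R_j(t_{\le j})=t_j+\delta_j,\qquad \Psi(t)=Y(t_1)+\dots+Y(t_n).
\]
Here the $\delta_j$ are arbitrary $\T$-valued random variables, and $(Y(t))_{t\in\T}$ is non-negative, optional and bounded by an integrable random variable. The first model of \cite{CIJ} is a basic model with right-continuous $Y$, so it satisfies (R). Their second model has $R_j=\inf\{u>t_j:X(u)\in B_j\}$, which is right-continuous in $t_j$, so it satisfies (R) as well.

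\subsection{A sufficient random variable}

The filtration need not be countably generated, but one random variable carries all of it that matters. We write $\mathcal X\perp\mathcal Y\mid\mathcal E$ for conditional independence.

\begin{lemma}\label{xi}
There are a random variable $\xi:\Omega\to[0,1]$ and Borel functions $\psi\ge0$, $r_j$ and $p_q:[0,1]\to[0,1]$, $q\in Q$, with the following properties.
\begin{enumerate}[(i)]
\item Outside one null set, $\Psi=\psi(\xi,\cdot)$ and $R_j=r_j(\xi,\cdot)$ for all $j$. Moreover $r_j(x,t_{\le j})\ge t_j$ everywhere.
\item For each $q\in Q$, the variable $\xi_q=p_q(\xi)$ is $\F_q$-measurable and $\xi\perp\F_q\mid\xi_q$.
\item If (R) holds, it holds for $r_j(x,\cdot)$ and $\psi(x,\cdot)$ for every $x$. If every $\Psi(\omega,\cdot)$ is upper semicontinuous, so is every $\psi(x,\cdot)$.
\end{enumerate}
Countably many prescribed random elements of Polish spaces can also be made Borel functions of $\xi$.
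\end{lemma}
\begin{proof}
See \ref{proof xi}.
\end{proof}

We fix these objects. Let $\mathcal P$ be the space of probability measures on $[0,1]$ with the weak topology. Each $\FF^j$ satisfies the usual conditions. Hence there is a c\`adl\`ag $\FF^j$-adapted $\mathcal P$-valued process $(\pi^j_t)_{t\in\T}$ such that $\pi^j_\sigma$ is the conditional law of $\xi$ given $\F^j_\sigma$, for every $\FF^j$-stopping time $\sigma$. This is the \emph{prediction process} of $\xi$, see \cite{Kn,Yor}.

\section{The reduction principle}\label{reduction}

We begin with a way of continuing a sequence of exercise times that does not refer to $\Omega$. For $x\in[0,1]$ and times $t_1,t_2,\dots$ we write
\[
s_0=0,\qquad s_j=r_j(x,t_{\le j}),\qquad h_j=(t_1,s_1,\dots,t_j,s_j).
\]
The same letters are used when $x$ and $t$ are random. If $t_1\le\dots\le t_j$, then
\begin{equation}\label{trunc}
s_j\wedge q=r_j(x,t_{\le j}\wedge q)\wedge q .
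\end{equation}
Indeed, for $t_j<q$ the inner truncation has no effect, and for $t_j\ge q$ both sides equal $q$.

\begin{definition}
A \emph{rule} is a family $B$ of Borel sets $B_{j,q}\subseteq[0,1]\times\T^{2j}$, where $0\le j<n$ and $q\in Q$. For $x\in[0,1]$ and $t_{\le i}\in\T^i$, let $T^B(x,t_{\le i})\in\T^n$ be the extension of $t_{\le i}$ defined by
\[
t_{j+1}=\inf\{q\in Q:\ s_j<q,\ (p_q(x),h_j)\in B_{j,q}\},\qquad i\le j<n.
\]
Fix countable dense sets $\mathcal C_j\subseteq C([0,1]\times\T^{2j})$ containing $0$. A \emph{code} is a family $a=(a_{j,q,l})$ with $a_{j,q,l}\in\mathcal C_j$ for $0\le j<n$, $q\in Q$, $l\in\N$. It defines the rule
\[
B_{j,q}=\{\textstyle\limsup_l a_{j,q,l}>1/2\},
\]
whose extension map is denoted by $T^a$. A code is \emph{elementary} if $a_{j,q,l}$ does not depend on $l$ and is zero for all but finitely many $(j,q)$.
\end{definition}

The set $\mathbb A$ of codes is a countable product of countable discrete spaces, hence Polish. The set $\mathbb A_0$ of elementary codes is countable. The map $(a,x,t_{\le i})\mapsto T^a(x,t_{\le i})$ is Borel.

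\begin{lemma}\label{rules}
\begin{enumerate}[(i)]
\item If $\tau_{\le i}$ is admissible and $B$ is a rule, then $T^B(\xi,\tau_{\le i})\in\St(\tau_{\le i})$. For $i\ge1$ the same is true of $T^\alpha(\xi,\tau_{\le i})$, where $\alpha$ is any $\F^{i-1}_{\tau_i}$-measurable random code.
\item For every rule $B$ and every random element $(\eta,\theta_{\le i})$ of $[0,1]\times\T^i$ there is a code $a$ with $T^a(\eta,\theta_{\le i})=T^B(\eta,\theta_{\le i})$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the extension $\theta$ and suppose that $\theta_{\le j}$ is admissible, where $i\le j<n$. The event
\[
C_q=\{\rho_j<q,\ (\xi_q,H_j\wedge q)\in B_{j,q}\}
\]
belongs to $\G^j_q$. This remains true for a random code, because $\{\rho_j<q\}\subseteq\{\tau_i<q\}$ and the restriction of $\alpha$ to $\{\tau_i<q\}$ is $\G^{i-1}_q$-measurable by \eqref{strict}. Hence $\{\theta_{j+1}<q\}=\bigcup_{q'<q}C_{q'}\in\G^j_q$. Clearly $\theta_{j+1}\ge\rho_j$.

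(ii) Let $h_j$ be the histories produced by $B$. The set $\mathcal C_j$ is dense in $L^1$ of the law of $(p_q(\eta),h_j)$. So we can choose $a_{j,q,l}$ converging to $1_{B_{j,q}}$ almost everywhere for this law as $l\to\infty$. By induction on $j$, the two extensions agree almost surely.
\end{proof}

A general strategy need not be a function of $\xi$, so it need not come from a rule. The next two lemmas show that it is a mixture of rules in law.

\begin{definition}
A random element $(\eta,\theta)$ of $[0,1]\times\T^n$, on any probability space, is \emph{causal} if for all $0\le j<n$ and $q\in Q$ we have $\theta_{j+1}\ge s_j$ and there is a Borel function $F_{j,q}$ with
\[
\PP(\theta_{j+1}<q\mid\eta,\theta_{\le j}\wedge q)=F_{j,q}(p_q(\eta),h_j)\qquad\text{on }\{s_j<q\}.
\]
\end{definition}

\begin{lemma}\label{mixture}
Let $(\eta,\theta)$ be causal. For $u\in(0,1)^n$ let $B(u)$ be the rule $B(u)_{j,q}=\{F_{j,q}>u_{j+1}\}$. Then for $0\le i\le n$ and all Borel $g\ge0$,
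\[
\E g(\eta,\theta)=\int_{(0,1)^n}\E g\big(\eta,T^{B(u)}(\eta,\theta_{\le i})\big)\,du,
\]
where $du$ is the product of uniform distributions.
\end{lemma}

\begin{proof}
By \eqref{trunc}, the event $D=\{s_j<q\}$ belongs to $\sigma(\eta,\theta_{\le j}\wedge q)$ up to a null set. On $D$ we have $\theta_{\le j}\wedge q=\theta_{\le j}$, and $\{\theta_{j+1}<q\}\subseteq D$. Let $K_j$ be a regular conditional law of $\theta_{j+1}$ given $(\eta,\theta_{\le j})$. The local property of conditional expectations gives
\begin{equation}\label{kernel}
K_j\big(\eta,\theta_{\le j};[0,q)\big)=1_{\{s_j<q\}}F_{j,q}(p_q(\eta),h_j)\qquad\text{for all }q\in Q .
\end{equation}
Let $U=(U_j)$ be independent uniform variables, independent of $(\eta,\theta)$, and put $\theta'=T^{B(U)}(\eta,\theta_{\le i})$. Suppose that $(\eta,\theta'_{\le j})$ has the law of $(\eta,\theta_{\le j})$, which is true for $j=i$. Then \eqref{kernel} also holds with $\theta'$ in place of $\theta$, so that
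\[
\theta'_{j+1}=\inf\big\{q\in Q:\ K_j(\eta,\theta'_{\le j};[0,q))>U_{j+1}\big\}.
\]
Thus $\theta'_{j+1}<t$ if and only if $U_{j+1}<K_j(\eta,\theta'_{\le j};[0,t))$. Since $U_{j+1}$ is independent of $(\eta,\theta'_{\le j})$, the conditional law of $\theta'_{j+1}$ is given by $K_j$. By induction, $(\eta,\theta')$ and $(\eta,\theta)$ have the same finite-dimensional distributions, hence the same law. Fubini's theorem finishes the proof.
\end{proof}

We shall use the following elementary fact, with inclusions understood up to null sets:
\begin{equation}\label{ci}
\mathcal X\perp\mathcal Y\mid\mathcal E\quad\text{and}\quad\mathcal E\subseteq\mathcal E'\subseteq\mathcal E\vee\mathcal X\qquad\text{imply}\qquad\mathcal X\perp\mathcal Y\mid\mathcal E' .
\end{equation}
It holds because $\PP(A\mid\mathcal E'\vee\mathcal X)=\PP(A\mid\mathcal E)$ is $\mathcal E'$-measurable for $A\in\mathcal Y$. The roles of $\mathcal X$ and $\mathcal Y$ can be exchanged.

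\begin{lemma}\label{causal}
For every strategy $\tau$ the pair $(\xi,\tau)$ is causal.
\end{lemma}

\begin{proof}
Fix $q$ and put $\mathcal E_j=\sigma(\xi_q,H_j\wedge q)$. We claim that $\xi\perp\F_q\mid\mathcal E_j$ for all $j<n$. For $j=0$ this is Lemma \ref{xi}(ii). To pass from $j$ to $j+1$, note that $\tau_{j+1}\wedge q$ is measurable with respect to $\G^j_q\subseteq\F_q\vee\mathcal E_j$. By \eqref{ci} it may be added to the conditioning. By \eqref{trunc}, $\rho_{j+1}\wedge q$ is a function of $\xi$ and $\tau_{\le j+1}\wedge q$. So it may be added next, by \eqref{ci} with the roles exchanged. This proves the claim.

By \eqref{trunc} we have $\sigma(\xi,\tau_{\le j}\wedge q)=\sigma(\xi)\vee\mathcal E_j$ up to null sets. As $\{\tau_{j+1}<q\}\in\F_q\vee\mathcal E_j$, the claim yields
\[
\PP(\tau_{j+1}<q\mid\xi,\tau_{\le j}\wedge q)=\PP(\tau_{j+1}<q\mid\xi_q,H_j\wedge q).
\]
On $\{\rho_j<q\}$ the right side is a Borel function of $(\xi_q,H_j)$.
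\end{proof}

Under (R), countably many codes are enough.

\begin{lemma}\label{approx}
Assume (R). On any probability space, let $\eta$ be a $[0,1]$-valued random variable and let $\theta^k_{\le i}\to\theta_{\le i}$ from the right almost surely. Then for every rule $B$ there are elementary codes $a^k$ with
\[
\E\psi\big(\eta,T^B(\eta,\theta_{\le i})\big)\le\liminf_k\E\psi\big(\eta,T^{a^k}(\eta,\theta^k_{\le i})\big).
\]
\end{lemma}
\begin{proof}
See \ref{proof approx}.
\end{proof}

For $1\le i\le n$, $t_{\le i}\in\T^i$ and $\mu\in\mathcal P$ we define
\begin{equation}\label{v}
J_i(a,t_{\le i},\mu)=\int\psi\big(x,T^a(x,t_{\le i})\big)\,\mu(dx),\qquad v_i(t_{\le i},\mu)=\sup_{a\in\mathbb A}J_i(a,t_{\le i},\mu).
\end{equation}
These functions do not depend on any strategy, and $J_i$ is Borel. We apply to it two standard facts on partial suprema of Borel functions on products of Polish spaces \cite[Propositions 7.47 and 7.50]{BS}. First, $v_i$ is \emph{upper semianalytic}: all sets $\{v_i>c\}$ are analytic. In particular $v_i$ is universally measurable. Second, for each $k\in\N$ there is a universally measurable map $\varphi_k:\T^i\times\mathcal P\to\mathbb A$ with
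\begin{equation}\label{select}
J_i(\varphi_k(z),z)\ge(v_i(z)-1/k)\wedge k\qquad\text{for all }z\in\T^i\times\mathcal P.
\end{equation}

We can now state the main result.

\begin{theorem}\label{main}
Let $1\le i\le n$, let $\tau_{<i}$ be admissible, and put
\[
G_i(t)=v_i\big(\tau_{<i}\wedge t,\ t,\ \pi^{i-1}_t\big),\qquad t\in\T .
\]
\begin{enumerate}[(i)]
\item For every $\FF^{i-1}$-stopping time $\tau_i\ge\rho_{i-1}$, the variable $G_i(\tau_i)$ is $\F^{i-1}_{\tau_i}$-measurable and
\[
G_i(\tau_i)=\E\big(Z(\tau_{\le i};\rho_i)\mid\F^{i-1}_{\tau_i}\big).
\]
\item For every $\FF^{i-1}$-stopping time $\sigma\ge\rho_{i-1}$,
\[
Z(\tau_{<i};\sigma)=\esssup_{\tau_i\ge\sigma}\E\big(G_i(\tau_i)\mid\F^{i-1}_\sigma\big),
\]
where $\tau_i$ runs through the $\FF^{i-1}$-stopping times. In particular, $Z(\sigma)$ is the value of the ordinary stopping problem for $G_1(t)=v_1(t,\pi^0_t)$ in $\FF$.
\item If (R) holds, then $v_i$ is Borel, $G_i$ is $\FF^{i-1}$-optional, and $Z(\tau_{<i};\sigma)=Z(\tau_{<i};\sigma)_{\rm disc}$ for all $\sigma$ as in (ii).
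\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\tau_i$ and write $\mathcal A=\F^{i-1}_{\tau_i}$, $\mu=\pi^{i-1}_{\tau_i}$ and $G=G_i(\tau_i)=v_i(\tau_{\le i},\mu)$. Since $\mathcal A$ contains all null sets, universally measurable functions of $(\tau_{\le i},\mu)$ are $\mathcal A$-measurable. This applies to $G$. For every $\mathcal A$-measurable random code $\alpha$, disintegration gives
\begin{equation}\label{disint}
\E\big(\Psi(T^\alpha(\xi,\tau_{\le i}))\mid\mathcal A\big)=J_i(\alpha,\tau_{\le i},\mu)\le G .
\end{equation}

\emph{Step 1: $G$ can be approached.} Take $\alpha=\varphi_k(\tau_{\le i},\mu)$. By Lemma \ref{rules}(i), \eqref{select} and \eqref{disint} we obtain $\theta^k\in\St(\tau_{\le i})$ with
\begin{equation}\label{lower}
\E(\Psi(\theta^k)\mid\mathcal A)\ge(G-1/k)\wedge k .
\end{equation}

\emph{Step 2: $G$ cannot be exceeded.} We show that
\begin{equation}\label{upper}
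\E(\Psi(\theta)\mid\mathcal A)\le G\qquad\text{for all }\theta\in\St(\tau_{\le i}).
\end{equation}
For $i=n$ this is \eqref{disint}, so let $i<n$. By Lemmas \ref{causal} and \ref{mixture},
\[
\E\Psi(\theta)=\int\E\Psi\big(T^{B(u)}(\xi,\tau_{\le i})\big)\,du .
\]
For each fixed $u$, Lemma \ref{rules}(ii) allows us to replace $B(u)$ by a code. By \eqref{disint} the integrand is then at most $\E G$. Hence $\E\Psi(\theta)\le\E G$ for every $\theta\in\St(\tau_{\le i})$.

Suppose first that $\psi$ is bounded, and let $A=\{\E(\Psi(\theta)\mid\mathcal A)>G\}$. Since $\mathcal A\subseteq\F^i_{\rho_i}$, Lemma \ref{paste} shows that $\theta1_A+\theta^k1_{A^c}\in\St(\tau_{\le i})$. For large $k$ we get
\[
\E G\ge\E(1_A\Psi(\theta))+\E(1_{A^c}G)-1/k .
\]
So $\E(1_A\Psi(\theta))\le\E(1_AG)$, which forces $\PP(A)=0$. For general $\psi$ we apply this to $\psi\wedge m$, for which the supremum in \eqref{v} is at most $v_i$, and let $m\to\infty$.

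\emph{Step 3: proof of (i) and (ii).} By \eqref{lower} and \eqref{upper},
\[
G=\esssup_{\theta\in\St(\tau_{\le i})}\E(\Psi(\theta)\mid\mathcal A).
\]
This is (i) for $i=n$. For $i<n$, the variable $Z(\tau_{\le i};\rho_i)$ dominates every $\E(\Psi(\theta)\mid\F^i_{\rho_i})$ and is an increasing limit of such variables. Conditioning on $\mathcal A$ gives (i).

If $\theta\in\St(\tau_{<i})$ and $\theta_i\ge\sigma$, then \eqref{upper} with $\tau_i=\theta_i$ gives $\E(\Psi(\theta)\mid\F^{i-1}_\sigma)\le\E(G_i(\theta_i)\mid\F^{i-1}_\sigma)$. Conversely, for $\tau_i\ge\sigma$, \eqref{lower} and monotone convergence give $Z(\tau_{<i};\sigma)\ge\E(G_i(\tau_i)\mid\F^{i-1}_\sigma)$. This proves (ii). The last argument also shows that
\begin{equation}\label{disc}
Z(\tau_{<i};\sigma)_{\rm disc}\ge\E(G_i(\tau_i)\mid\F^{i-1}_\sigma)\qquad\text{if $\tau_i\ge\sigma$ has countable range.}
\end{equation}

\emph{Step 4: proof of (iii).} Apply Lemma \ref{approx} with $\eta$ of arbitrary law and with $\theta^k_{\le i}=\theta_{\le i}$ deterministic. It shows that $v_i=\sup_{a\in\mathbb A_0}J_i(a,\cdot)$ everywhere, so $v_i$ is Borel. Then $G_i$ is a Borel function of an adapted c\`adl\`ag process, hence optional.

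Next let $\sigma_k\downarrow\tau_i$ be $\FF^{i-1}$-stopping times. We claim that
\begin{equation}\label{lsc}
\E(1_AG_i(\tau_i))\le\liminf_k\E(1_AG_i(\sigma_k))\qquad\text{for all }A\in\mathcal A .
\end{equation}
Let $\PP(A)>0$ and $a\in\mathbb A_0$. Lemma \ref{approx} under $\PP(\cdot\mid A)$, followed by \eqref{disint} at $\sigma_k$, gives
\[
\E\big(1_AJ_i(a,\tau_{\le i},\mu)\big)\le\liminf_k\E\big(1_A\Psi(T^{a^k}(\xi,(\tau_{<i},\sigma_k)))\big)\le\liminf_k\E(1_AG_i(\sigma_k)).
\]
Enumerate $\mathbb A_0$. Split $A$ into $m$ sets of $\mathcal A$ according to which of the first $m$ codes maximizes $J_i(\cdot,\tau_{\le i},\mu)$, and add the corresponding inequalities. Since $\liminf$ is superadditive, we obtain \eqref{lsc} with this maximum in place of $G_i(\tau_i)$. Letting $m\to\infty$ proves the claim.

Finally let $\tau_i\ge\sigma$, $\sigma_k=2^{-k}\lceil2^k\tau_i\rceil$ and $A\in\F^{i-1}_\sigma$. By \eqref{lsc} and \eqref{disc},
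\[
\E(1_AG_i(\tau_i))\le\E\big(1_AZ(\tau_{<i};\sigma)_{\rm disc}\big).
\]
Together with (ii) this gives $Z\le Z_{\rm disc}$. The opposite inequality is trivial.
\end{proof}

\begin{remark}
For finite $n$, parts (i) and (ii) form a backward recursion through $n$ ordinary stopping problems. It starts with $G_n(\tau_n)=\E(\Psi(\tau)\mid\F^{n-1}_{\tau_n})$, and $G_i(\tau_i)$ is the conditional expectation of the value at $\rho_i$ of the problem for $G_{i+1}$. If also $V=\sup_\theta\E\Psi(\theta)<\infty$, taking expectations and telescoping gives, for every strategy $\tau$,
\[
V-\E\Psi(\tau)=\sum_{i=1}^n\Big(\sup_{\sigma\ge\rho_{i-1}}\E G_i(\sigma)-\E G_i(\tau_i)\Big).
\]
In this case a strategy is optimal exactly when each of its entries solves its ordinary problem.
\end{remark}

We return to the basic model. There $Z(\tau_1;\rho_1)-Y(\tau_1)$ is the value of the remaining $n-1$ rights at their release, which is denoted by $Z_{n-1}^{L\delta,\FF^{\tau_1+\delta_1}}(\tau_1+\delta_1)$ in \cite{CIJ}.

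\begin{corollary}\label{basic}
In the basic model there is an optional supermartingale $\overline Z$ such that, for all $\FF$-stopping times $\tau_1$ and $\sigma$,
\begin{align}
\overline Z(\tau_1)&=\E\big(Z(\tau_1;\rho_1)-Y(\tau_1)\mid\F_{\tau_1}\big),\label{b1}\\
Z(\sigma)&=\esssup_{\sigma'\ge\sigma}\E\big(Y(\sigma')+\overline Z(\sigma')\mid\F_\sigma\big).\label{b2}
\end{align}
If $Y$ is right-continuous, then $\overline Z$ can be chosen right-continuous and $Z(\sigma)=Z(\sigma)_{\rm disc}$.
\end{corollary}

In the setting of \cite{CIJ}, the process $Y+\overline Z$ is thus indistinguishable from their $Y_n$. Hence \eqref{b2} and \eqref{b1} are the conclusions of their Theorem 3.5 and Corollary 3.6, now for arbitrary $\delta_1,\dots,\delta_{n-1}$.

\begin{proof}
Let $C$ be the process $G_1$ that belongs to the reward $\sum_{j\ge2}Y(t_j)$. By Theorem \ref{main}(i), $C(\tau_1)$ equals the right side of \eqref{b1}, and $G_1(\tau_1)=Y(\tau_1)+C(\tau_1)$ for the original reward. So \eqref{b1} and \eqref{b2} hold for any process that agrees with $C$ at every stopping time.

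Let $\sigma\le\tau_1$. Then
\[
\{\tau_1+\delta_1<q\}=\big\{\tau_1<q,\ \sigma+\delta_1<q,\ (\sigma+\delta_1)\wedge q+\tau_1\wedge q-\sigma\wedge q<q\big\}.
\]
Hence $\tau_1+\delta_1$ is a stopping time of the enlargement of $\FF$ by $\sigma+\delta_1$. Replacing $\tau_1$ by $\sigma$ in a strategy leaves $\rho_2,\rho_3,\dots$ unchanged, so it can only enlarge the filtrations $\FF^j$, and it yields a strategy again. By \eqref{lower} and \eqref{upper},
\begin{equation}\label{super}
\E(C(\tau_1)\mid\F_\sigma)\le C(\sigma).
\end{equation}
The variables $C(\sigma)$ are integrable and $\F_\sigma$-measurable, they satisfy \eqref{super}, and $C(\sigma)=C(\sigma')$ on $\{\sigma=\sigma'\}$. By the theorem of Dellacherie and Lenglart \cite{DL}, every family with these properties is given by an optional process. This is $\overline Z$.

Now let $Y$ be right-continuous. Then (R) holds for both rewards, and $Z=Z_{\rm disc}$ by Theorem \ref{main}(iii). By \eqref{super} and \eqref{lsc}, $t\mapsto\E C(t)$ is right-continuous. So the supermartingale $C$ has a right-continuous modification $\overline Z$, and we put $\overline Z(\infty)=C(\infty)$. For $\sigma_k=2^{-k}\lceil2^k\sigma\rceil$ we have $C(\sigma_k)=\overline Z(\sigma_k)\to\overline Z(\sigma)$. The convergence also holds in $L^1$, since $C(\sigma_k)\le n\E(M\mid\F_{\sigma_k})$ for an integrable bound $M$ of $Y$. Now \eqref{super} gives $\overline Z(\sigma)\le C(\sigma)$, and \eqref{lsc} gives $\E C(\sigma)\le\E\overline Z(\sigma)$. Hence $\overline Z(\sigma)=C(\sigma)$.
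\end{proof}

\section{Existence of optimal strategies}\label{existence}

Suppose that after each exercise an unknown amount of work has to be done and that its progress is observed. To model this, let $X_j$ be real continuous $\FF$-adapted processes and let $\zeta_j$ be arbitrary $\T$-valued random variables. Put
\begin{equation}\label{clock}
R_j(t_{\le j})=\inf\{u\in[t_j,\infty):\ X_j(u)-X_j(t_j)\ge\zeta_j\}.
\end{equation}
The choice $X_j(u)=u$ gives $R_j=t_j+\zeta_j$. By continuity of $X_j$, the map $R_j$ is jointly measurable and lower semicontinuous in $t_j$, and
\begin{equation}\label{reveal}
\zeta_j=X_j(R_j)-X_j(t_j)\qquad\text{whenever }R_j<\infty .
\end{equation}

We use the compactness method of \cite{BC} and \cite{EMS}. What has to be shown is that a limit of strategies respects the strategy-dependent information. We need the following fact on stable convergence \cite{JM,Ba}. Let $K$ be a compact metric space, and let probability measures $\lambda_k$ on $[0,1]\times K$ with a common first marginal converge weakly to $\lambda$. Then
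\begin{equation}\label{stable}
\limsup_k\int g\,d\lambda_k\le\int g\,d\lambda
\end{equation}
for every bounded Borel function $g$ that is upper semicontinuous in its second argument.

\begin{theorem}\label{exist}
Let $n\le\infty$ and let the release times be of the form \eqref{clock}. Suppose that every $\Psi(\omega,\cdot)$ is upper semicontinuous on $\T^n$ and that $\Psi\le M$ for an integrable random variable $M$. Then for every $\FF$-stopping time $\sigma$ there is a strategy $\tau$ with $\tau_1\ge\sigma$ and $Z(\sigma)=\E(\Psi(\tau)\mid\F_\sigma)$.
\end{theorem}

\begin{proof}
In Lemma \ref{xi} we arrange that $X_j=c_j(\xi)$, $\zeta_j=z_j(\xi)$ and $\sigma=b(\xi)$ for Borel maps $c_j,z_j,b$. We take $r_j$ to be given by \eqref{clock} in terms of $c_j$ and $z_j$.

Let $V=\E Z(\sigma)$. Choose strategies $\tau^k$ with $\tau^k_1\ge\sigma$ and $\E\Psi(\tau^k)\to V$. Along a subsequence, $(\xi,\tau^k)$ converges in law to some $(\eta,\theta)$, and $\eta$ has the law of $\xi$. We have $\E\Psi(\tau^k)\le\E(\Psi(\tau^k)\wedge m)+\E(M-m)^+$. Applying \eqref{stable} to $\psi\wedge m$ and letting $m\to\infty$ gives
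\begin{equation}\label{limitvalue}
V\le\E\psi(\eta,\theta).
\end{equation}
For fixed $x$, the conditions $t_1\ge b(x)$ and $t_{j+1}\ge r_j(x,t_{\le j})$ define a closed subset of $\T^n$. By \eqref{stable} for their indicator, $(\eta,\theta)$ satisfies them.

We show that $(\eta,\theta)$ is causal. Fix $j$ and $q$, and put $w(x)=(p_q(x),z_1(x),\dots,z_j(x))$. For any strategy, $\rho_l\wedge q$ is a Borel function of $\tau_l\wedge q$, $X_l(\cdot\wedge q)$ and $\zeta_l$. By induction, $\G^j_q\subseteq\F_q\vee\sigma(w(\xi))$. Lemma \ref{xi}(ii) and \eqref{ci} give $\xi\perp\F_q\mid w(\xi)$. Consequently
\[
\E\big(g(\xi)f(\tau^k_{\le j+1}\wedge q)\big)=0
\]
for all continuous $f$ and all bounded Borel $g$ with $\E(g(\xi)\mid w(\xi))=0$. By \eqref{stable}, used with both signs, this identity passes to $(\eta,\theta)$. It shows that $\E(f(\theta_{\le j+1}\wedge q)\mid\eta)$ is a function of $w(\eta)$, that is,
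\[
\eta\perp\theta_{\le j+1}\wedge q\mid w(\eta).
\]
By \eqref{ci}, $\PP(\theta_{j+1}<q\mid\eta,\theta_{\le j}\wedge q)$ is therefore a Borel function of $(w(\eta),\theta_{\le j}\wedge q)$.

It remains to express $z_1(\eta),\dots,z_j(\eta)$ through $(p_q(\eta),h_j)$ on $\{s_j<q\}$. By \eqref{reveal}, on this event they are Borel functions of $h_j$ and the stopped paths $c_l(\eta)(\cdot\wedge q)$. The path $X_l(\cdot\wedge q)$ is measurable for both $\sigma(\xi)$ and $\F_q$. These are conditionally independent given $\xi_q$, so the path is almost surely a Borel function of $\xi_q$. Since $\eta$ has the law of $\xi$, the path $c_l(\eta)(\cdot\wedge q)$ is almost surely a Borel function of $p_q(\eta)$. Hence $(\eta,\theta)$ is causal.

By Lemma \ref{mixture} with $i=0$, the law of $(\eta,\theta)$ is the average over $u$ of the laws of $(\xi,\tau(u))$, where $\tau(u)=T^{B(u)}(\xi)$. Each $\tau(u)$ is a strategy by Lemma \ref{rules}(i). For almost every $u$ we have $\tau_1(u)\ge\sigma$, and so $\E\Psi(\tau(u))\le V$. By \eqref{limitvalue}, equality holds for almost every $u$. For such $u$, the variables $\E(\Psi(\tau(u))\mid\F_\sigma)\le Z(\sigma)$ have the same finite mean, so they coincide.
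\end{proof}

Together with the reduction, this extends the familiar first contact rule to arbitrary $\delta_j$.

\begin{corollary}\label{contact}
Consider the basic model, with $Y$ right-continuous and upper semicontinuous on $\T$. Define $\tau_1,\dots,\tau_n$ recursively as follows. Given $\tau_{<i}$, let $\overline Z_i$ be the right-continuous process of Corollary \ref{basic} for the filtration $\FF^{i-1}$, with $n-i+1$ rights and waiting times $\delta_i,\dots,\delta_{n-1}$; thus $\overline Z_n=0$. Let $S_i$ be the Snell envelope of $Y+\overline Z_i$ in $\FF^{i-1}$, and put
\[
\tau_i=\inf\{t\ge\rho_{i-1}:\ S_i(t)=Y(t)+\overline Z_i(t)\}.
\]
Then $(\tau_1,\dots,\tau_n)$ is an optimal strategy.
\end{corollary}

\begin{proof}
The process $W=Y+\overline Z_i$ is right-continuous and of class (D), so $S_i$ is a right-continuous supermartingale \cite{EK}. Apply Theorem \ref{exist} in $\FF^{i-1}$ with $\sigma=\rho_{i-1}$, and let $\gamma$ be the first entry of the optimal strategy. By \eqref{b1} and \eqref{b2},
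\[
\E S_i(\rho_{i-1})\le\E W(\gamma)\le\E S_i(\gamma)\le\E S_i(\rho_{i-1}).
\]
Hence $S_i(\gamma)=W(\gamma)$, so $\tau_i\le\gamma$ and $\E S_i(\tau_i)=\E S_i(\rho_{i-1})$. By right-continuity $S_i(\tau_i)=W(\tau_i)$. Using \eqref{b1} and \eqref{b2} again,
\[
\E S_i(\rho_{i-1})=\E Y(\tau_i)+\E S_{i+1}(\rho_i),
\]
where the last term is absent for $i=n$. Summing over $i$ gives $\E Z(0)=\E\sum_iY(\tau_i)$.
\end{proof}

\section{Examples}\label{examples}

In all four examples $\Psi(t)=\sum_jY(t_j)$ with bounded $Y$ and $Y(\infty)=0$. The first two show that the conclusions of Theorem \ref{main}(iii) can fail without (R). The other two concern Corollary \ref{basic} and Section \ref{existence}.

\subsection{A reduced reward that is not Borel}

Let $\Omega$ be one point, $n=3$ and $Y(t)=\min\{1,(3-t)^+\}$. Take a Borel set $D\subseteq[0,1]\times[1,2]$ whose projection $N$ on the first coordinate is not Borel. Put
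\[
R_1(t_1)=t_1,\qquad R_2(t_1,t_2)=t_2+3\cdot1_{D^c}(t_1,t_2).
\]
The third right can earn something only if $(t_1,t_2)\in D$. Hence $G_1=2+1_N$ on $[0,1]$, and no jointly measurable process satisfies Theorem \ref{main}(i). So ``upper semianalytic'' cannot be replaced by ``Borel'' in general.

\subsection{A gap between the two values}

Keep this $Y$ and let $2\le n<\infty$. Let $U$ be uniform on $[0,1]$ and $\F_0$-measurable. Put $R_1(t_1)=t_1+3\cdot1_{\{t_1\ne U\}}$ and $R_j=t_j$ for $j\ge2$. Using all rights at time $U$ earns $n$. A first exercise time with countable range differs from $U$ almost surely, and then the other rights are worthless. Thus $Z(0)=n$ and $Z(0)_{\rm disc}=1$.

\subsection{Learning from a waiting time}

Let $n=2$ and let $\kappa$ be uniform on $\{0,1\}$. Up to null sets, let $\F_t$ be trivial for $t<4$ and generated by $\kappa$ for $t\ge4$. With $\Lambda(t)=(1-|t|)^+$ put
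\[
Y(t)=\Lambda(t)+\Lambda(t-3)+2\kappa\Lambda(t-5),\qquad R_1(t)=(7+\kappa)t .
\]
Both are continuous, and $Y$ is adapted. A first exercise at time $0$ reveals nothing, and the second right is then worth $1$. After a first exercise at $t\in(0,3/8]$, the release occurs by time $3$ and reveals $\kappa$. The second right can then be used at time $3+2\kappa$ and is worth $\E\sup Y=3/2$. Therefore
\[
G_1(0)=2,\qquad G_1(t)=5/2-t\quad\text{for }0<t\le3/8 .
\]
So $G_1-Y$ is not a supermartingale, and $G_1$ has no right-continuous modification.

Every $\FF$-stopping time is either a constant $t<1$ or at least $1$. As a first exercise time it leads to an expected total of at most $5/2-t$ for $0<t<1$. If it is at least $1$, the second right is worthless and the total is at most $3/2$. The value $5/2$ is thus not attained. Hence \eqref{clock} cannot be replaced by continuity of the release times in Theorem \ref{exist}.

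\subsection{A quasi-left-continuous reward without an optimal strategy}

Let $S-2$ be exponentially distributed, and let $\FF$ be the usual filtration generated by $(1_{\{S\le t\}})_{t\ge0}$. Consider the basic model with
\[
n=2,\qquad\delta_1=S-1,\qquad Y(t)=(t\wedge1)1_{\{t<S\}} .
\]
The process $Y$ is c\`adl\`ag and its only jump is totally inaccessible, which would guarantee an optimal time for a single right. A first exercise at a constant $t<1$ is followed by a release in $[1,S)$, so the best total is $1+t$. Every other first exercise time is at least $1$. The release is then no earlier than $S$, and the total is at most $1$. The value $2$ is not attained. So upper semicontinuity of the paths cannot be replaced by quasi-left-continuity in Corollary \ref{contact}.

\appendix
\section{Appendix: Remaining proofs}

\subsection{Proof of Lemma \ref{paste}}\label{proof paste}

Let $\nu=\theta1_A+\theta'1_{A^c}$. Its release times are those of $\theta$ on $A$ and those of $\theta'$ on $A^c$, so the order constraints hold. Let $i\le j<n$ and $q\in Q$. By \eqref{strict}, the event $A_q=A\cap\{\sigma<q\}$ lies in $\G^i_q$, which is the same for $\theta$, $\theta'$ and $\nu$. The $\sigma$-fields $\G^j_q$ formed from $\theta$ and from $\nu$ both contain $A_q$ and have the same trace on it. Therefore
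\[
\{\nu_{j+1}<q\}\cap A=\{\theta_{j+1}<q\}\cap A_q
\]
belongs to the $\sigma$-field $\G^j_q$ formed from $\nu$. The same argument applies to $A^c$ and $\theta'$. \qed

\subsection{Proof of Lemma \ref{xi}}\label{proof xi}

Every set in a product $\sigma$-field lies in the $\sigma$-field generated by countably many rectangles. So there is a countable algebra $\mathcal D_0\subseteq\F$ such that $\Psi$ and all $R_j$ remain jointly measurable when $\F$ is replaced by $\sigma(\mathcal D_0)$. We may assume that the prescribed random elements are $\sigma(\mathcal D_0)$-measurable too.

Given $\mathcal D_m$, fix versions of $\PP(A\mid\F_q)$ for $A\in\mathcal D_m$ and $q\in Q$, keeping those already chosen. Choose a countable algebra $\mathcal D_{m+1}\supseteq\mathcal D_m$ in $\F$ such that they are all $\sigma(\mathcal D_{m+1})$-measurable. Enumerate the algebra $\bigcup_m\mathcal D_m$ as $A_1,A_2,\dots$ and put $\xi=\sum_k3^{-k}1_{A_k}$. Then $\sigma(\xi)=\sigma(A_1,A_2,\dots)$.

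In the same way choose a $[0,1]$-valued generator $\xi_q$ of $\sigma(\PP(A_k\mid\F_q):k\in\N)$. It is measurable with respect to both $\F_q$ and $\sigma(\xi)$. The identity $\PP(A\mid\F_q)=\PP(A\mid\xi_q)$ holds for all $A_k$, and by a monotone class argument for all $A\in\sigma(\xi)$. This is the conditional independence in (ii). The factorization lemma, applied to $\xi$ and to $(\omega,t)\mapsto(\xi(\omega),t)$, provides $p_q$, $\psi$, $r_j$ and the last assertion. We replace $r_j$ by $r_j\vee t_j$ to complete (i).

For (iii), let $N$ be the set of $x$ at which the assumed property fails. A failure is witnessed by a convergent sequence and its limit, so $N$ is the projection of a Borel set. It is therefore analytic and universally measurable. It does not meet the range of $\xi$, so all its Borel subsets are null for the law of $\xi$. Hence $N$ is contained in a Borel null set. For $x$ in this set we redefine $\psi(x,\cdot)=0$ and $r_j(x,t_{\le j})=t_j$. \qed

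\subsection{Proof of Lemma \ref{approx}}\label{proof approx}

Let $\theta=T^B(\eta,\theta_{\le i})$, with release times $s_j$ and histories $h_j$. We write $\theta^k,s^k_j,h^k_j$ for the objects produced by $a^k$ from $(\eta,\theta^k_{\le i})$. The entries of $a^k$ with first index $j<i$ are set to zero. The others are chosen by induction on $j$, for all $k$ at once, so that the following holds:
\begin{itemize}
\item[$(\ast_j)$] Every subsequence has a further subsequence along which $\theta^k_{\le j}\to\theta_{\le j}$ from the right almost surely.
\end{itemize}
For $j=i$ this is the hypothesis. Assume $(\ast_j)$ with $j<n$. By (R) and Lemma \ref{xi}(iii), $h^k_j\to h_j$ in probability. Choose finite sets $Q_m\uparrow Q$ and put
\[
C_q=\{s_j<q,\ (p_q(\eta),h_j)\in B_{j,q}\},\qquad\gamma_m=\inf\{q\in Q_m:\ C_q\text{ occurs}\}.
\]
Then $\gamma_m\downarrow\theta_{j+1}$. The indicator of $C_q$ is a Borel function of $(p_q(\eta),h_j)$. So there are $f^m_q\in\mathcal C_j$, $q\in Q_m$, with
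\[
\PP\big(|f^m_q(p_q(\eta),h_j)-1_{C_q}|<1/4\ \text{ for all }q\in Q_m\big)>1-1/m .
\]
These functions are uniformly continuous, and $\PP(s_j<q\le s^k_j)\to0$ for each $q$. Hence there is $k_m$ such that, for each $k\ge k_m$, the following holds with probability at least $1-1/m$: for every $q\in Q_m$,
\[
C_q\text{ occurs}\quad\Longleftrightarrow\quad s^k_j<q\ \text{ and }\ f^m_q(p_q(\eta),h^k_j)>1/2 .
\]
We may take $j<k_1<k_2<\cdots$. For $k_m\le k<k_{m+1}$ and $q\in Q_m$ put $a^k_{j,q,l}=f^m_q$. All other entries with first index $j$ are zero. Then
\[
\PP(\theta^k_{j+1}\ne\gamma_m)\le1/m\qquad\text{for }k_m\le k<k_{m+1},
\]
and the Borel--Cantelli lemma gives $(\ast_{j+1})$.

Each $a^k$ is elementary, because its entries vanish for $j\ge k$ and, for each $j$, for all but finitely many $q$. Finally pass to a subsequence along which the lower limit in the lemma is a limit. By $(\ast_j)$, and a diagonal argument if $n=\infty$, there is a further subsequence along which $\theta^k\to\theta$ from the right almost surely. Along it $\liminf_k\psi(\eta,\theta^k)\ge\psi(\eta,\theta)$ by (R), and Fatou's lemma gives the assertion. \qed

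\end{document}
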